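# Node-Level Stability of Graph Convolutional Neural Networks Without Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of graph convolutional neural networks (GCNNs) usually remove one training label and leave its node in the graph. We study the removal of the node itself, with its features and all its edges. A bounded filter eigenvalue does not control this perturbation: every message-passing network of bounded depth that distinguishes an isolated node from the end of an edge has sensitivity polynomial in the graph size. We then construct filters whose sensitivity is independent of the size and the degrees of the graph. For a parameter $\kappa\ge1$ and depth $L$, deleting any node of any graph changes the outputs of a ReLU network with unit-norm weights by at most $12\kappa L+4$ in total. The filters equal the usual random walk filter whenever no node has influence above $\kappa$, which includes regular graphs of every degree. Subject to this property, the order $\kappa L$ is optimal. The filters are computed in near-linear time. They give node-level uniform stability, node-level differential privacy and generalization to new random graphs for multi-layer GCNNs trained by back-propagation.

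## 1 Introduction

Verma and Zhang [1] brought algorithmic stability [2, 3] to the study of GCNNs. They showed that a single-layer network trained by SGD is uniformly stable when the largest absolute eigenvalue of its filter is bounded. They proposed designing filters with stability guarantees that do not depend on the graph size, and left multi-layer networks for future work.

In their analysis, removing a data point removes one term from the training loss. The node still supplies features to its neighbors and still counts in their degrees. This is appropriate when the graph is fixed and only the labelled nodes are random. It is not enough when the graph is itself a sample, or when a node is a person whose participation must stay private. There the unit of data is the whole node.

Deleting a node is a much larger perturbation. Join a hub to every node of a long cycle. The random walk filter gives each cycle edge weight $1/3$, and deleting the hub changes all these weights to $1/2$. Every prediction can move by a constant, although all eigenvalues lie in $[-1,1]$. Reducing the weight of the hub's own edges does not help, since the hub also acts through the degrees of other nodes. The usual remedy is to cut degrees down to some $K$. This discards most edges of a dense graph and gives sensitivity bounds of order $K^L$ at depth $L$.

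We show that a change of normalization suffices, on all graphs and at every depth. Our contributions are as follows.

- We construct filters with node sensitivity $O(\kappa L)$ on every graph. They differ from the random walk filter only in proportion to the influence that exceeds $\kappa$ (Theorem 1). Both guarantees come with lower bounds (Proposition 5).
- We derive node-level stability, privacy and generalization bounds for multi-layer training, with no assumption on degrees or sparsity (Theorem 2).
- We show that message passing needs $\Omega(\log N/\log\log N)$ rounds to reach bounded node sensitivity on $N$ nodes (Theorem 3).
- For arbitrary architectures, we show that any vector-valued function that is stable on graphs of degree below $2K$ extends from graphs of degree at most $K$ to all graphs. Its sensitivity grows by a factor of at most $3$ (Theorem 4).

Section 2 reviews earlier work. Section 3 states and proves the main result. Section 4 treats other architectures, Section 5 evaluates the bounds on explicit graphs, and Section 6 concludes.

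## 2 Related Work

**Generalization Bounds for GCNNs:** Yang et al. [4] extend [1] to deep networks, and Martirosyan et al. [5] bound the capacity of deep spectral networks. Both keep the graph fixed. Keriven and Viegas [6] study inductive generalization from one random graph. Their estimates for normalized filters with Bernoulli edges assume a Lipschitz kernel and edge density at least of order $(\log N)/N$. Gama et al. [7] study graph perturbations that are small in operator norm, which a node deletion need not be.

**Node-Level Privacy for Graph Networks:** Daigavane et al. [8] bound degrees by $K$, so that a node affects at most $1+K+\dots+K^L$ training terms. The node-level guarantee of GAP [9] also uses a degree bound, and Xiang et al. [10] use neighbor sampling with specially designed noise. Epasto et al. [11] cap the flow in personalized PageRank to bound its sensitivity to one edge. We know of no earlier filter that is unchanged on regular graphs of all degrees and has bounded node sensitivity on all graphs, even for one layer.

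**Lipschitz Extensions:** The closest ideas come from private graph statistics. Blocki et al. [12] and Kasiviswanathan et al. [13] extend statistics from bounded-degree graphs to all graphs, the latter using flows. Raskhodnikova and Smith [14] show that vector-valued extensions can require a loss in sensitivity, and use a convex flow problem to extend the degree list. Day et al. [15] obtain stable degrees by greedy edge insertion. These flow and greedy arguments control the total load at each node. A GCNN needs control of the individual edge weights and of their products along walks.

**Tools:** We use progressive filling from max-min fair allocation [16], and the principle that maps preserving order and mass are nonexpansive in $\ell_1$ [17]. Theorem 3 adapts the cluster trees of Kuhn, Moscibroda and Wattenhofer [18]. The appendix follows the hybrid argument of Bassily et al. [19].

## 3 Node-Level Stability and Generalization Guarantees for GCNNs

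### 3.1 Graph Convolution Neural Networks

**Notations:** A graph $G$ has a set $V$ of $N$ nodes and a nonnegative weight matrix $A=(a_{uv})$ with support $E$. Directed edges and loops are allowed. Each node has a feature vector with $\|x_v\|_2\le1$, and a set $S\subseteq V$ of $m$ nodes carries labels. The graph $G-w$ is obtained by deleting $w$ with its edges, features and label.

Let $D$ be the diagonal matrix of degrees $d_u=\sum_v a_{uv}$. For a fixed $\gamma\in[0,1)$, the *random walk filter* is
$$Q=\gamma I+(1-\gamma)D^{-1}A,$$
where row $u$ of $D^{-1}A$ is zero if $d_u=0$. The choice $\gamma=0$ is mean aggregation. The choice $\gamma=1/2$ is the filter $I+D^{-1}A$ of [1], up to scale. A matrix is *substochastic* if it is nonnegative with row sums at most $1$.

**Multi-Layer GCNN (Full Graph View):** We number layers from the output. Given substochastic filters $P_1,\dots,P_L$ and the feature matrix $X$, put
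$$H_L=X,\qquad Z_k=P_kH_kW_k,\qquad H_{k-1}=\sigma(Z_k).\tag{1}$$
The output at $u$ is the row $f_u=H_0(u)$. The activation $\sigma$ acts entrywise, is $1$-Lipschitz, and has $\sigma(0)=0$. The parameter $\theta=(W_1,\dots,W_L)$ carries the Euclidean norm. It lies in the convex set $\Theta$ on which each $W_k$ has spectral norm at most $B$, where $B\ge1$.

**Multi-Layer GCNN (Walk View):** The filters define a measure on walks of each length $k$,
$$\mu_k(v_0,\dots,v_k)=\mathbf 1_S(v_0)\,P_1(v_0,v_1)\cdots P_k(v_{k-1},v_k).$$
Let $\pi_k$ be its marginal on the end node. Write $\mu_k^\circ$ for this measure when all filters equal $Q$. Measures on $G-w$ are extended by zero to walks through $w$.

**Influence:** Define the *influence* vectors and the *overload* by
$$I_k=\mathbf 1_S^{\top}Q^{k-1}D^{-1}A,\qquad O_\kappa(G)=(1-\gamma)\sum_{k=1}^L\sum_v\big(I_k(v)-\kappa\big)_+ .$$
If $\gamma=0$ and one random walk starts from each labelled node, then $I_k(v)$ is the expected number of walks at $v$ after $k$ steps. On an undirected graph $d^\top D^{-1}A=d^\top$, so
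$$I_k(v)\le d_v/d_{\min},\tag{2}$$
where $d_{\min}$ is the least positive degree. In particular, every regular graph has $O_1(G)=0$.

### 3.2 Main Result

**Theorem 1 (Node-Stable Filters).** *Fix $\kappa\ge1$ and $L\ge1$, and let $b=12\kappa L+4$. There is a deterministic rule that computes from $(A,S)$, in $O(L(|E|+N)\log 2N)$ arithmetic operations, substochastic filters $P_1,\dots,P_L$ supported on the edges and the diagonal. The following hold for every graph $G$ and every $\theta\in\Theta$.*

*(i) Stability. There are numbers $b_w(G)\le b$ with $\sum_w b_w(G)\le12Lm$ such that, for every node $w$,*
$$\|\mu_L(G)-\mu_L(G-w)\|_1\le b_w(G),$$
$$\sum_{u\in S\setminus\{w\}}\|f_u(G)-f_u(G-w)\|\le c_\sigma B^L\,b_w(G).$$

*(ii) Fidelity. If $O_\kappa(G)=0$, then $P_1=\dots=P_L=Q$. In general, if $f^\circ$ is the network with filter $Q$, then*
$$\|\mu_L-\mu_L^\circ\|_1\le8\,O_\kappa(G),\qquad \sum_{u\in S}\|f_u-f_u^\circ\|\le8c_\sigma B^L\,O_\kappa(G).$$

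*Here $c_\sigma=1$ if $\sigma$ is positively homogeneous, as ReLU is, and $c_\sigma=5L/4$ otherwise.*

**Remarks:** The filters are recomputed on $G-w$, and (i) places no condition on either graph. Taking $S=V$ bounds the total change over all nodes. The factor $B^L$ is the Lipschitz constant of the weights, so the graph contributes no exponential factor. With $\kappa=1$, no weight of a regular graph is altered and $b=12L+4$, whatever the degree.

**Proof Strategy:** Each node sends its mass to its neighbors through a flow in which no node may receive more than $3\kappa$. There are two difficulties.

1. **Long cascades within a layer.** A deletion can reroute flow along a long chain of full nodes. We therefore discard everything that a full node receives. On the remaining edges the flow changes monotonically, and conservation of mass bounds the change.
2. **Growth across layers.** Losing a constant factor in each layer would give a bound exponential in $L$. We find a norm on walk measures in which each layer is nonexpansive.

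### 3.3 Preliminaries

**Progressive Filling:** Fix supplies $\pi\in[0,\infty)^V$ and capacities $C\in[0,\infty]^V$. Each node acts once as a sender and once as a receiver. From time $0$, the flow on edge $(u,v)$ grows at rate $a_{uv}$. Sender $u$ stops at the time $\rho_u$ when its outflow reaches $\pi_u$. Receiver $v$ stops at the time $s_v$ when its inflow reaches $C_v$. An edge stops when either of its ends does.

With the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$, these times satisfy
$$\rho_u=\inf\Big\{t\ge0:\sum_v a_{uv}\min(t,s_v)\ge\pi_u\Big\},\qquad s_v=\inf\Big\{t\ge0:\sum_u a_{uv}\min(\rho_u,t)\ge C_v\Big\}.\tag{3}$$
The final flow on $(u,v)$ is $a_{uv}\min(\rho_u,s_v)$. Define the *demand* $q_v=\sum_u a_{uv}\rho_u\in[0,\infty]$. The sums in (3) are continuous in $t$, so
$$\text{outflow}(u)=\min\Big(\pi_u,\sum_v a_{uv}s_v\Big),\qquad \text{inflow}(v)=\min(C_v,q_v).\tag{4}$$

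There are at most $2N$ stopping events, and each changes the projected stopping times of its neighbors only. A priority queue therefore computes $(\rho,s)$ in $O((|E|+N)\log 2N)$ operations.

**Cutoff:** Let
$$\tau(q)=\begin{cases}q,&0\le q\le\kappa,\\ (3\kappa-q)/2,&\kappa\le q\le3\kappa,\\ 0,&q\ge3\kappa.\end{cases}$$
Put $\varphi(q)=\tau(q)/q$, with $\varphi(0)=1$ and $\varphi(\infty)=0$.

**The Filters:** Given $\pi$, run progressive filling with all capacities equal to $3\kappa$. For $\pi_u>0$, put
$$M_\pi(u,v)=a_{uv}\,\frac{\rho_u}{\pi_u}\,\varphi(q_v).$$
For $\pi_u=0$, use row $u$ of $D^{-1}A$.

If $\varphi(q_v)>0$, then $q_v<3\kappa$, so $s_v=\infty$ and $a_{uv}\rho_u$ is the actual flow on $(u,v)$. Hence $M_\pi$ is substochastic. The rule of Theorem 1 is
$$\pi_0=\mathbf 1_S^\top,\qquad P_k=\gamma I+(1-\gamma)M_{\pi_{k-1}},\qquad \pi_k=\pi_{k-1}P_k.\tag{5}$$

### 3.4 Node-Level Stability of GCNN Models

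**Proof Part I (Bounds on Walk Measures):** We begin with two monotonicity estimates.

**Lemma 1 (Comparison).** *Let $(\rho,s)$ and $(\rho',s')$ solve (3) for $(\pi,C)$ and $(\pi',C')$, where $\pi\le\pi'$ and $C\ge C'$. Then $\rho\le\rho'$ and $s\ge s'$. In particular, the solution of (3) is unique. Moreover, $\rho_u/\pi_u\le\rho'_u/\pi'_u$ whenever $\pi_u>0$, and*
$$\sum_v\min(C'_v,q'_v)\le\sum_v\min(C_v,q_v)+\|\pi'-\pi\|_1.\tag{6}$$

**Proof:** Suppose the first claim fails. Let $t$ be the least element of
$$\{\rho'_u:\rho'_u<\rho_u\}\cup\{s_v:s_v<s'_v\}.$$
By minimality, $\min(t,s'_v)\le\min(t,s_v)$ for all $v$, and $\min(\rho_u,t)\le\min(\rho'_u,t)$ for all $u$.

If $t=\rho'_u<\rho_u$, then
$$\pi_u\le\pi'_u\le\sum_v a_{uv}\min(t,s'_v)\le\sum_v a_{uv}\min(t,s_v).$$
This gives $\rho_u\le t$, a contradiction. If $t=s_v<s'_v$, then
$$C'_v\le C_v\le\sum_u a_{uv}\min(\rho_u,t)\le\sum_u a_{uv}\min(\rho'_u,t).$$
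This gives $s'_v\le t$, again a contradiction.

For the ratio, we may assume $\rho'_u<\infty$. Put $\lambda=\pi_u/\pi'_u\le1$. Then
$$\sum_v a_{uv}\min(\lambda\rho'_u,s_v)\ge\lambda\sum_v a_{uv}\min(\rho'_u,s'_v)\ge\pi_u,$$
so $\rho_u\le\lambda\rho'_u$.

Finally, (4) and $s'\le s$ show that the outflow of $u$ increases by at most $\pi'_u-\pi_u$. Total inflow equals total outflow, which gives (6). ∎

For a vector $z$ with entries in $[0,\infty]$, let $|z|$ be the sum of its entries. Put $\operatorname{cut}(z)=\varphi(|z|)z$, a vector of total mass $\tau(|z|)$.

**Lemma 2 (Cutoff Bound).** *If $z\le z'$ entrywise, then*
$$\|\operatorname{cut}(z')-\operatorname{cut}(z)\|_1+3\big|\tau(|z'|)-\tau(|z|)\big|\le4\big(\min(|z'|,3\kappa)-\min(|z|,3\kappa)\big).$$

**Proof:** Both sides vanish if $|z|\ge3\kappa$. If $|z|<3\kappa<|z'|$, replace $z'$ by a vector between $z$ and $z'$ with sum $3\kappa$. This changes neither side, so we may assume $|z'|\le3\kappa$.

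Move along the segment from $z$ to $z'$, parametrized by its sum $q$. The left side is at most the integral of
$$\varphi(q)+q|\varphi'(q)|+3|\tau'(q)|.$$
For $q<\kappa$ this equals $4$. For $\kappa<q<3\kappa$ we have $q|\varphi'|=\varphi+\frac12$ and $|\tau'|=\frac12$, so it equals $2\varphi+2\le4$. ∎

For a signed measure $\xi$ on walks, with end marginal $\bar\xi$, define
$$\|\xi\|_*=\|\xi\|_1+3\|\bar\xi\|_1 .$$
Write $\mu\otimes P$ for the measure that extends the walks of $\mu$ by one step of $P$. For $\mu\ge0$ with end marginal $\pi$, put $\Phi(\mu)=\mu\otimes M_\pi$. Define $\Phi_w$ in the same way, except that $w$ has capacity $0$ and column $w$ of $M_\pi$ is set to zero.

**Lemma 3 (Single Layer Bound).** *For nonnegative measures $\mu,\mu'$ the following hold.*

*(a) $\|\Phi(\mu)-\Phi(\mu')\|_*\le\|\mu-\mu'\|_*$, and likewise for $\Phi_w$.*

*(b) $\|\Phi(\mu)-\Phi_w(\mu)\|_*\le4\big(c_w+\tau(c_w)\big)$, where $c_v=\min(q_v,3\kappa)$ is the inflow in the computation of $\Phi(\mu)$.*

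*(c) $\|\Phi(\mu)-\mu\otimes D^{-1}A\|_*\le8\sum_v(q^\circ_v-\kappa)_+$, where $q^\circ=\pi D^{-1}A$.*

**Proof:** For a walk $p$ ending at $u$, put $z^v(p)=\mu(p)a_{uv}\rho_u/\pi_u$, or $0$ if $\pi_u=0$. Then $|z^v|=q_v$, and the part of $\Phi(\mu)$ on walks ending at $v$ is $\operatorname{cut}(z^v)$. By Lemma 1, every $z^v$ increases entrywise when $\mu$ increases or capacities decrease. The norm $\|\cdot\|_*$ is a sum over end nodes, so Lemma 2 applies to each $v$ separately.

(a) First suppose $\mu\le\mu'$. Lemma 2 and (6) give
$$\|\Phi(\mu')-\Phi(\mu)\|_*\le4\sum_v(c'_v-c_v)\le4\|\pi'-\pi\|_1=\|\mu'-\mu\|_* .$$

Next suppose $\pi=\pi'$. Both measures are then extended by the same substochastic matrix. Their $\ell_1$ distance cannot grow, and their new end marginals agree.

For a general pair, consider each $u$ with $\pi_u>\pi'_u$. Remove mass $\pi_u-\pi'_u$ from walks ending at $u$ on which $\mu>\mu'$, without going below $\mu'$. Call the result $\tilde\mu$, and obtain $\tilde\mu'$ from $\mu'$ symmetrically. Both have end marginal $\min(\pi,\pi')$, and
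$$\|\mu-\mu'\|_*=\|\mu-\tilde\mu\|_*+\|\tilde\mu-\tilde\mu'\|_*+\|\tilde\mu'-\mu'\|_* .$$
Each of the three pairs falls under one of the two cases above. The proof for $\Phi_w$ is the same, with column $w$ omitted.

(b) Lower the capacity of $w$ to $0$. By (6), $\sum_{v\ne w}(c'_v-c_v)\le c_w$. So by Lemma 2 the end nodes $v\neq w$ contribute at most $4c_w$. The end node $w$ contributes $4\tau(c_w)$.

(c) With infinite capacities, the vectors $z^{\circ v}$ are the parts of $\mu\otimes D^{-1}A$, and $|z^{\circ v}|=q^\circ_v$. By Lemma 1, $z^{\circ v}\le z^v$ and $\sum_v c_v\le\sum_v q^\circ_v$. Lemma 2 then bounds the distance from $\Phi(\mu)$ to the measure with parts $\operatorname{cut}(z^{\circ v})$ by
$$4\sum_v\big(c_v-\min(q_v^\circ,3\kappa)\big)\le4\sum_v(q^\circ_v-3\kappa)_+ .$$
The distance from that measure to $\mu\otimes D^{-1}A$ is $4\sum_v(q^\circ_v-\tau(q^\circ_v))$. The claim follows from $(q-3\kappa)_++q-\tau(q)\le2(q-\kappa)_+$. ∎

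We now pass through the layers. By (5),
$$\mu_k=\gamma\,\mu_{k-1}\otimes I+(1-\gamma)\Phi(\mu_{k-1}).$$
Extension by $I$ preserves $\|\cdot\|_*$, so this step is also nonexpansive.

The walk measures $\mu'_k$ of $G-w$ satisfy the same recursion with $\Phi_w$ in place of $\Phi$. Indeed, zero supply and zero capacity give $\rho_w=s_w=0$, so all edges at $w$ drop out of (3).

Let $c_{k,w}$ be the inflow of $w$ at step $k$ on $G$, and define
$$b_w(G)=4\cdot\mathbf 1_S(w)+4\sum_{k=1}^L\big(c_{k,w}+\tau(c_{k,w})\big).$$
Initially $\|\mu_0-\mu'_0\|_*=4\cdot\mathbf 1_S(w)$. Insert $\Phi_w(\mu_{k-1})$ between $\Phi(\mu_{k-1})$ and $\Phi_w(\mu'_{k-1})$, and apply Lemma 3(a) and (b). By induction,
$$\|\mu_k-\mu'_k\|_*\le b_w(G)\qquad(0\le k\le L).\tag{7}$$

On $[0,3\kappa]$ we have $c+\tau(c)\le\min(3\kappa,2c)$. Also, the total inflow at each step is at most $m$. Hence $b_w(G)\le b$ and $\sum_w b_w(G)\le4m+8Lm\le12Lm$.

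Similarly, insert $\Phi(\mu^\circ_{k-1})$ between $\Phi(\mu_{k-1})$ and $\mu^\circ_{k-1}\otimes D^{-1}A$. Lemma 3(a) and (c), with $q^\circ=I_k$, give
$$\|\mu_k-\mu^\circ_k\|_*\le8\,O_\kappa(G)\qquad(0\le k\le L).\tag{8}$$
If $O_\kappa(G)=0$, then by induction no receiver stops and every $\varphi(q_v)$ equals $1$. So $P_k=Q$ for all $k$.

**Proof Part II (Bounds on Outputs and Gradients):** Let the loss $\ell(f,y)$ take values in $[0,1]$ and be $1$-Lipschitz in $f$ on the ball $\|f\|\le B^L$. Call the model *smooth* if $\nabla_f\ell$ is also $1$-Lipschitz there and the derivative of $\sigma$ is $\nu$-Lipschitz. In that case put $g_u=\nabla_\theta\,\ell(f_u,y_u)$.

**Lemma 4 (From Walks to Networks).** *Take two sequences of substochastic filters on $V$, with labelled sets $S\supseteq S'$ and the same features and weights. Suppose $\|\mu_k-\mu'_k\|_*\le e$ for all $k\le L$. Then*
$$\sum_{u\in S'}\|f_u-f'_u\|\le c_\sigma B^Le .$$
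*For a smooth model, also*
$$\sum_{u\in S'}\|g_u-g'_u\|\le\tfrac54(2+\nu)L^3B^{2L}e .$$

**Proof:** First let $\sigma$ be positively homogeneous. For a walk $p$ of length $k$ ending at $u$, put $h(p)=\mu_k(p)H_k(u)$. For $k<L$, homogeneity and (1) give
$$h(p)=\sigma\Big(\sum_v h(p,v)W_{k+1}\Big).$$
So $\sum_p\|h(p)-h'(p)\|$ grows by a factor of at most $B$ when the length drops by one. It is at most $e$ at length $L$, which proves the claim with $c_\sigma=1$.

For general $\sigma$, put
$$\varepsilon_k=\sum_u\pi_{k-1}(u)\,\|P_k(u,\cdot)-P'_k(u,\cdot)\|_1 .$$
The products $\pi_{k-1}(u)P_k(u,v)$ form the marginal of $\mu_k$ on its last edge. Therefore
$$\varepsilon_k\le\|\mu_k-\mu'_k\|_1+\|\pi_{k-1}-\pi'_{k-1}\|_1\le e+e/4,$$
and $\varepsilon=\sum_k\varepsilon_k\le5Le/4$.

For vectors or linear maps $Y(v)$ indexed by nodes, write $\langle Y\rangle_k=\sum_v\pi_k(v)\|Y(v)\|$. Since $\pi_{k-1}P_k=\pi_k$,
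$$\langle P_kY-P'_kY'\rangle_{k-1}\le\langle Y-Y'\rangle_k+\varepsilon_k\max_v\|Y'(v)\|.\tag{9}$$

Put $j=L-k+1$. The rows of $H_k$ and $H_k'$ have norm at most $B^{j-1}$. Downward induction on $k$ using (9) gives
$$\langle P_kH_k-P'_kH'_k\rangle_{k-1}\le B^{j-1}\sum_{i\ge k}\varepsilon_i,$$
$$\langle H_{k-1}-H'_{k-1}\rangle_{k-1}\le\langle Z_k-Z'_k\rangle_{k-1}\le B^j\sum_{i\ge k}\varepsilon_i .$$
The case $k=1$ is the output bound.

For the gradients, let $J_k(u)$ be the Jacobian of $H_k(u)$ in $\theta$, with the operator norm. Then $J_L=0$, and in a direction $\dot\theta=(\dot W_1,\dots,\dot W_L)$,
$$J_{k-1}\dot\theta=\sigma'(Z_k)\odot\big(P_k(J_k\dot\theta)W_k+P_kH_k\dot W_k\big).\tag{10}$$
By induction, each row of the bracket has norm at most $jB^j\|\dot\theta\|$, and $\|J_{k-1}(u)\|\le jB^j$. Subtract the two versions of (10) and use (9):
$$\langle J_{k-1}-J'_{k-1}\rangle_{k-1}\le\nu jB^{2j}\varepsilon+B\langle J_k-J'_k\rangle_k+(j-1)B^j\varepsilon_k+B^{j-1}\varepsilon .$$
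Unrolling this recursion gives
$$\langle J_0-J'_0\rangle_0\le B^L(\nu L^2B^L+2L-1)\,\varepsilon\le(1+\nu)L^2B^{2L}\varepsilon .$$
Finally,
$$\|g_u-g'_u\|\le\|J_0(u)-J'_0(u)\|+LB^L\|f_u-f'_u\|.$$
The sum over $u$ is at most $(2+\nu)L^2B^{2L}\varepsilon$, as required. ∎

Extend the filters of $G-w$ by a zero row and column at $w$, and apply Lemma 4 to (7). Then apply it to (8). This completes the proof of Theorem 1.

### 3.5 Stability and Generalization of Training

Use the filters (5), and let
$$R_G(\theta)=\frac1m\sum_{u\in S}\ell(f_u,y_u).$$
On $G-w$ we keep the normalization $m$ and set the loss and gradient of $w$ to zero. We consider two algorithms. Both run for $T$ steps from a fixed point of $\Theta$, and $\Pi$ denotes projection onto $\Theta$.

- **SGD:** $\theta\leftarrow\Pi(\theta-\eta g_u(\theta))$, with a fresh uniform $u\in S$ at each step.
- **Noisy gradient descent:** $\theta\leftarrow\Pi\big(\theta-\eta(\nabla R_G(\theta)+\zeta\xi)\big)$, with a fresh standard Gaussian vector $\xi$ at each step.

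Call a random graph with fixed $V$ and $S$ *vertex-independent* if it is a function of independent variables $(\omega_v)_{v\in V}$ and $G-v$ does not depend on $\omega_v$. Stochastic block models, graphon models of any sparsity, random geometric graphs and models with heavy-tailed node weights are examples. To see this, assign the randomness of each edge to its endpoint of larger index.

For such a graph, the generalization gap is
$$\epsilon_{\rm gen}=\big|\mathbf E\big[R_{G'}(\theta_T(G))-R_G(\theta_T(G))\big]\big|,$$
where $G'$ is an independent copy of $G$.

**Theorem 2 (GCNN Node-Level Stability and Generalization).** *Let the model be smooth, and put $\Gamma=(3+2\nu)L^3B^{2L}$. The following hold for every graph $G$ and node $w$.*

*(a) For SGD with the same draws in both runs,*
$$\mathbf E\|\theta_T(G)-\theta_T(G-w)\|\le\beta_1:=\frac bm(1+\eta\Gamma)^T .$$

*(b) For noisy gradient descent, the laws of $\theta_T(G)$ and $\theta_T(G-w)$ are within total variation distance*
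$$\beta_2:=\frac{\Gamma b\sqrt T}{2m\zeta}.$$
*The algorithm is $2\beta_2^2$-zero-concentrated differentially private with respect to node deletion.*

*For every vertex-independent random graph, $\epsilon_{\rm gen}\le24L\Gamma\beta_1$ in case (a) and $\epsilon_{\rm gen}\le96L^2B^L\beta_2$ in case (b).*

**Proof:** Apply Lemma 4 to (7). For the term of $w$ itself, use $\|g_w\|\le LB^L$ and $\mathbf 1_S(w)\le b_w(G)/4$. For all $\theta\in\Theta$ this gives
$$|R_G(\theta)-R_{G-w}(\theta)|\le\frac{2LB^L\,b_w(G)}m,\qquad\sum_{u\in S}\|g_u(\theta)-g'_u(\theta)\|\le\Gamma\,b_w(G).\tag{11}$$

(a) We first check that $g_u$ is $\Gamma$-Lipschitz on $\Theta$. Take two parameters at distance $t$, and again put $j=L-k+1$. Corresponding rows of $H_k$ differ by at most $(j-1)B^{j-1}t$, and rows of $Z_k$ by at most $jB^jt$. Let $\delta_k$ be the largest difference between the two values of $J_k(u)$. By (10),
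$$\delta_{k-1}\le B\delta_k+\nu j^2B^{2j}t+2(j-1)B^{j-1}t .$$
Thus $\delta_0\le(1+\nu)L^3B^{2L}t$, and $g_u$ changes by at most $\delta_0+L^2B^{2L}t\le\Gamma t$.

Let $e_t$ be the expected distance between the two runs after $t$ steps. Projection is nonexpansive, so (11) gives $e_{t+1}\le(1+\eta\Gamma)e_t+\eta\Gamma b/m$. Since $e_0=0$, we get $e_T\le\beta_1$.

(b) By (11), the full gradient has sensitivity at most $\Gamma b/m$. Adding Gaussian noise of variance $\zeta^2$ to a query of sensitivity $\Delta$ gives Rényi divergence at most $\alpha\Delta^2/(2\zeta^2)$ at every order $\alpha\ge1$. These bounds add under adaptive composition [20]. The total is $2\alpha\beta_2^2$, which is the privacy claim. Pinsker's inequality at $\alpha=1$ gives the total variation bound.

The generalization bounds are proved in the appendix. ∎

**Remarks:** At any fixed test point, evaluated with any substochastic filters, the expected loss changes by at most $LB^L\beta_1$ in case (a) and $\beta_2$ in case (b). This is uniform stability as defined in [1], now under deletion of the whole node. No bound involves $N$ or a degree.

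ReLU networks also have a private learner. By Theorem 1, $mR_G$ has sensitivity at most $B^Lb+1$. So sampling $\theta\in\Theta$ with density proportional to $\exp\big(-\epsilon mR_G(\theta)/(2B^Lb+2)\big)$ is $\epsilon$-differentially private for node deletion [21].

## 4 Revisiting Graph Convolutional Neural Network Architecture

Graphs in this section are simple and undirected.

**Normalized Filters and Message Passing:** The rule (5) is global. We now show that no bounded number of message-passing rounds can replace it.

The round-$0$ *color* of a node is its feature. Its round-$t$ color consists of its previous color and the multiset of its neighbors' previous colors. An *$r$-round network* is any rule whose output at a node is a function of that node's round-$r$ color. With $r=L+1$, this covers $L$-layer networks with the unnormalized, symmetric or random walk filters of [1]. It also covers attention and median aggregation.

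**Theorem 3 (Message Passing Is Not Node-Stable).** *Let $f$ be an $r$-round network. Suppose that its output at an isolated node with feature $x$ changes by $\delta>0$ in norm when that node is joined to one new node with feature $x'$. Then for every integer $K\ge2r$ there are a graph $G$ with at most $4K^{2r-1}$ nodes and a node $w$ such that*
$$\sum_{u\ne w}\|f_u(G)-f_u(G-w)\|\ge\frac{K\delta}{8r}.$$

For fixed $r$ and $\delta$, the sensitivity is therefore $\Omega(N^{1/(2r-1)})$. For fixed $\delta$, bounded sensitivity requires $r=\Omega(\log N/\log\log N)$.

**Proof:** We first build two featureless graphs, each a tree of clusters of nodes. A cluster has a *height* $h$ and possibly a *parent label* $p$.

If $h\ge1$, the cluster has one child for each label $i\in\{0,\dots,r-1\}$ other than $p$. That child has height $\min(h-1,r-1-i)$, parent label $i+1$, and $1/K$ times as many nodes. Join the two clusters by disjoint complete bipartite blocks, so that each node of the parent has $K^i$ neighbors in the child and each node of the child has $K^{i+1}$ neighbors in the parent.

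Both roots have height $r$ and $n=K^{2r-1}$ nodes. A parent cluster has depth at most $r-1$, so its size is divisible by $K^r$ and the blocks exist. The first root has no parent label. The second root has parent label $0$, realized by a loop at each of its nodes.

A cluster with a parent label satisfies $h\le r-p$. Hence every node in a cluster of positive height has exactly $K^i$ neighbors through label $i$, for each $i<r$.

We claim that for $t\le r$, all nodes in clusters of height at least $t$, in both graphs, have the same round-$t$ color. This is clear for $t=0$. For $t\ge1$, take a cluster of height $h\ge t$ and a label $i$.

- If $i\le r-t$, the neighbors through label $i$ have height at least $t-1$. Their round-$(t-1)$ color is the common one given by induction.
- If $i>r-t$, then $i\ne p$, because $p\le r-h\le r-t$. The neighbors lie in a child of height $r-1-i$ and parent label $i+1$. Up to cluster sizes, its subtree depends only on $i$. It meets the rest of the graph only in the parent, whose colors up to round $t-1$ are fixed by induction. So the child's round-$(t-1)$ color depends only on $i$.

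This proves the claim.

Now take the bipartite double cover of each graph, with feature $x$ on one side and $x'$ on the other. Loops become edges between the sides. In both covers, the $n$ root nodes with feature $x$ have the same round-$r$ color, and hence one common output.

Each cover has at most $2n\sum_{j\ge1}(r/K)^j\le4rn/K$ nodes outside the root, and so at most $4n$ nodes in all. Delete the nodes outside the root one at a time. The first cover becomes a set of isolated nodes, and the second becomes a set of disjoint edges.

The final outputs in the two covers differ by $\delta$. So in one cover, the outputs at these $n$ root nodes move by at least $n\delta/2$ in total. One of the at most $4rn/K$ deletions accounts for at least $K\delta/(8r)$. ∎

**Unnormalized Filters and Arbitrary Architectures:** For sum aggregation, dependence on degree is unavoidable even on regular graphs. Discarding full nodes still removes the need to *assume* a degree bound. The next theorem applies to any graph statistic, including the sum of clipped gradients of any local architecture. Nodes carry identifiers from a fixed ordered set.

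**Theorem 4 (Extension to All Graphs).** *Let $0\le K<K'$ be integers. Let $F$ map graphs of maximum degree below $K'$ into a normed space, with $\|F(G)-F(G-v)\|\le\Delta$ for all such $G$ and all $v$. There is a map $\hat F$ on all graphs that equals $F$ on graphs of maximum degree at most $K$ and satisfies*
$$\|\hat F(G)-\hat F(G-w)\|\le\Big(1+\frac{K'}{K'-K}\Big)\Delta .$$
*It is computed with one pass over the sorted edges and $K'-K$ evaluations of $F$. For $K'=2K$ the factor is $3$.*

**Proof:** As in [15], scan the edges in lexicographic order. Accept an edge if each of its ends has fewer than $K'$ accepted edges so far. Let $n_v$ be the final number of accepted edges at $v$, and let $n'_v$ be the same number for $G-w$.

Follow $\sum_{v\ne w}|n_v-n'_v|$ through the two scans. Edges at $w$ increase it by at most $K'$ in total. Suppose another edge is accepted in only one scan. Then one of its ends is full in the other scan, so the discrepancy at that end drops by one. At the other end it rises by at most one. Hence
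$$\sum_{v\ne w}|n_v-n'_v|\le K'.$$

For $K\le t<K'$, let $U_t=\{v:n_v\le t\}$. No node of $U_t$ is ever full, so every edge inside $U_t$ is accepted. The induced graph $G[U_t]$ thus has maximum degree at most $t$. Define
$$\hat F(G)=\frac1{K'-K}\sum_{t=K}^{K'-1}F(G[U_t]).$$
If $G$ has maximum degree at most $K$, then every $U_t$ equals $V$, so $\hat F(G)=F(G)$.

Let $U'_t$ be the corresponding sets for $G-w$. Passing through $G[U_t\cap U'_t]$ gives $\|F(G[U_t])-F(G[U'_t])\|\le\Delta\,|U_t\triangle U'_t|$. Finally,
$$\sum_t|U_t\triangle U'_t|\le(K'-K)+\sum_{v\ne w}|n_v-n'_v|\le(K'-K)+K' .\qquad∎$$

## 5 Evaluation on Explicit Graphs

We report exact calculations and have not run experiments.

**A Cycle with a Hub:** Take a cycle of $n\ge9\kappa$ nodes, all joined to a hub, with $S=V$, $L=1$ and $\gamma=0$. The hub fills at time $3\kappa/n$, and its column is discarded. Each cycle edge gets weight $\frac12-\frac{3\kappa}{2n}$. Deleting the hub changes these weights by $3\kappa$ in total. With the filter $Q$ they change by $n/3$.

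**Generalization Gap on a Star:** Let $m\ge3\kappa$ labelled leaves have feature $0$, and let the unlabelled hub have a uniformly random feature $\pm1$. Take $L=B=1$, $\gamma=0$, the identity activation and the loss $(1-f)/2$.

With the filter $Q$, one SGD step from $0$ with $\eta=2$ sets the weight equal to the hub's feature. The training loss is $0$, while the expected loss on a new graph is $1/2$, for every $m$. So Theorem 2 fails for the standard filter. The rule (5) discards the hub and has gap $0$.

**Optimality:** The last two calculations give lower bounds for both parts of Theorem 1.

**Proposition 5 (Lower Bounds).**

*(a) Any rule that uses $Q$ whenever $O_\kappa(G)=0$ has walk sensitivity at least $(1-\gamma)\lfloor\kappa\rfloor L$. Its output sensitivity for ReLU networks with $B=1$ is at least $(1-\gamma)(\lfloor\kappa\rfloor-1)L$.*

*(b) Suppose a rule assigns to each graph a signed measure $\tilde\mu$ on $V^{L+1}$, with $\ell_1$ node sensitivity at most $(1-\gamma)\kappa$. Then $\|\tilde\mu(G)-\mu^\circ_L(G)\|_1\ge O_\kappa(G)/L$ on every undirected graph.*

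**Proof:** (a) Join a node $w$ to all nodes of $K=\lfloor\kappa\rfloor$ disjoint cliques of size $n$, and let $S=V$. By (2), both $G$ and $G-w$ have zero overload. The walks that start in a clique and visit $w$ have total mass
$$Kn\Big(1-\big(1-\tfrac{1-\gamma}n\big)^L\Big),$$
which tends to $(1-\gamma)KL$ as $n\to\infty$. All of this mass disappears in $G-w$.

For the outputs, give clique $j$ the $j$th unit vector as its feature, give $w$ the zero vector, and take identity weights. At a node of clique $j$, output coordinate $j$ is the probability that the walk ends in clique $j$. This probability is $1$ in $G-w$. In $G$, conditional on visiting $w$, it is at most $1/K$ by symmetry. So the total change is at least $1-1/K$ times the mass above.

(b) Deleting $v$ removes every walk through $v$. So $|\tilde\mu|$ gives these walks mass at most $(1-\gamma)\kappa$. The measure $\mu^\circ_L$ gives the walks with $v_k=v$ mass at least $(1-\gamma)I_k(v)$. For fixed $k$ these sets of walks are disjoint, and therefore
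$$\|\tilde\mu-\mu^\circ_L\|_1\ge(1-\gamma)\sum_v\big(I_k(v)-\kappa\big)_+ .$$
Average over $k$. ∎

Thus, on each undirected graph, the distortion of our rule is within a factor $8L$ of that of every rule with sensitivity $(1-\gamma)\kappa$.

## 6 Conclusion and Future Work

A GCNN can be made stable under deletion of a whole node on every graph, with no dependence on graph size or degree. Message passing of bounded depth cannot achieve this. One capacitated flow per layer does, and it leaves the random walk filter unchanged when no node is too influential. The resulting bounds give node-level privacy and generalization for multi-layer training.

Several questions remain. The output bound for non-homogeneous activations is quadratic in $L$, and we do not know whether it can be made linear. The bound for SGD without added noise is exponential in $T$, as in [1]. Theorem 4 covers the symmetric normalized filter and learned attention at bounded degree, but we have not proved a degree-free version for them. Finally, the choice of $\kappa$ on real networks needs empirical study.

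## Appendix

**Proof of the Generalization Bounds in Theorem 2:** Number the nodes $1,\dots,N$. Let $G$ and $G'$ be generated by independent copies $\omega$ and $\omega'$. Let $G_i$ use $\omega'$ in coordinates $1,\dots,i$ and $\omega$ elsewhere, so that $G_0=G$ and $G_N=G'$. Let $G^{[i]}$ use $\omega'$ in coordinate $i$ only.

Put $F_i(\theta)=R_{G_i}(\theta)-R_{G_{i-1}}(\theta)$. By telescoping,
$$\epsilon_{\rm gen}=\Big|\sum_i\mathbf E\,F_i(\theta_T(G))\Big| .$$
Exchanging $\omega_i$ and $\omega'_i$ preserves the joint law, changes the sign of $F_i$, and turns $G$ into $G^{[i]}$. Hence
$$\mathbf E\,F_i(\theta_T(G))=\tfrac12\,\mathbf E\big[F_i(\theta_T(G))-F_i(\theta_T(G^{[i]}))\big].\tag{12}$$

Let $\bar b_i=b_i(G_i)+b_i(G_{i-1})$. Each $G_i$ has the law of $G$, so Theorem 1 gives $\sum_i\mathbf E\,\bar b_i\le24Lm$.

The graphs $G_i$ and $G_{i-1}$ agree after deleting node $i$. By (11), $F_i$ is $(\Gamma\bar b_i/m)$-Lipschitz on $\Theta$, and $|F_i|\le2LB^L\bar b_i/m$. The graphs $G$ and $G^{[i]}$ also agree after deleting node $i$. Now condition on $\omega$ and $\omega'$.

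For SGD, the two trained parameters in (12) are at expected distance at most $2\beta_1$. Therefore
$$\epsilon_{\rm gen}\le\frac{\Gamma\beta_1}m\sum_i\mathbf E\,\bar b_i\le24L\Gamma\beta_1 .$$

For noisy gradient descent, their laws are within total variation distance $2\beta_2$. Therefore
$$\epsilon_{\rm gen}\le2\beta_2\cdot\frac{2LB^L}m\sum_i\mathbf E\,\bar b_i\le96L^2B^L\beta_2 .\qquad∎$$
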